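# HOW FAST CAN NONLINEAR EQUATIONS IN INFINITE DIMENSION BE SOLVED WITH THE EVALUATIONS OF NEWTON'S METHOD?

Claude

*Autonomous unpublished manuscript*

**Abstract.**

We determine the largest order of convergence to a simple zero that a deterministic method can guarantee in an infinite-dimensional real Banach space, when it uses on average one value of the operator and one of its first derivative per step. The evaluation points are free and the memory is unlimited. The guarantee is semilocal: it must cover all operators close enough to the identity. For Hölder smoothness $s>1$, the optimal order is $s$ up to $1+\sqrt2$, stays at $1+\sqrt2$ up to $s=1+2\sqrt2$, equals $\sqrt{s+2}$ up to $s=4$, and is $\sqrt6$ from there on. More generally, in this setting $k$ values and $l$ derivatives per cycle give order at most $2^{k/2}3^{l/2}$, even for polynomial operators.

*AMS subject classification:* 47H17, 65J15, 65Y20

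*Key words:* Nonlinear equations, Banach space, optimal order, methods with memory, King–Werner method, Jarratt's method, Hölder conditions.

## 1 Introduction.

Let $E$ be a real Banach space and $F:E\to E$ a differentiable operator. We wish to approximate a simple solution $x^*$ of

$$F(x)=0. \tag{1.1}$$

A step of Newton's method requires one value of $F$ and one of $F'$, and gives order two when $F'$ is Lipschitz. Hernández and Salanova [6] looked for a faster process with the same evaluations, intended for operators whose second derivative is expensive or is not Lipschitz. They put a fixed bilinear operator $A$ in the place of $F''$ in the Super-Halley method. The order remains two, and they left the choice of $A$ open.

We answer the question behind their construction: how fast can *any* process be with this number of evaluations, and how does the answer depend on the smoothness of $F$? We measure smoothness by a Hölder exponent $s$, so that $s=2$ means that $F'$ is Lipschitz and $s=3$ that $F''$ is Lipschitz. For deterministic methods in any infinite-dimensional $E$, the best order that a semilocal convergence theorem can guarantee is

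$$
\rho(s)=\begin{cases}
s, & 1<s\le 1+\sqrt2,\\
1+\sqrt2, & 1+\sqrt2\le s\le 1+2\sqrt2,\\
\sqrt{s+2}, & 1+2\sqrt2\le s\le 4,\\
\sqrt6, & s\ge4.
\end{cases} \tag{1.2}
$$

The iterations that attain these orders are known. What is new is the proof that they cannot be improved, whatever the evaluation points, the sequence of the evaluations and the use of earlier data.

Section 2 contains the definitions and the proof. In Section 3 we apply the result to the choice of $A$, to an operator without a Lipschitz second derivative, and to multipoint methods.

## 2 The optimal order.

A step $x\mapsto z$ of the iteration of [6] can be written as

$$F'(x)h=-F(x),\qquad [F'(x)+Ah](z-x)=-F(x)+\tfrac12Ah^2. \tag{2.1}$$

Here $F$ and $F'$ are evaluated at the same point. Higher orders appear when the two points are separated. The method of King [11] and Werner [15],

$$x_{i+1}=x_i-F'(y_i)^{-1}F(x_i),\qquad y_{i+1}=x_{i+1}-\tfrac12F'(y_i)^{-1}F(x_{i+1}), \tag{2.2}$$

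with $y_0=x_0$, has order $1+\sqrt2$. If $Ah$ in (2.1) is replaced by $\frac32[F'(x+\frac23h)-F'(x)]$, one obtains Jarratt's method [8, 1]. Cordero, Hueso, Martínez and Torregrosa [5] added a correction to it:

$$
\begin{gathered}
h=-F'(x)^{-1}F(x),\qquad T=\tfrac32F'(x+\tfrac23h)-\tfrac12F'(x),\\
z=x+h-\tfrac12T^{-1}[T-F'(x)]h,\qquad x_+=z-T^{-1}F(z).
\end{gathered} \tag{2.3}
$$

For smooth $F$ this cycle has order six. It evaluates $F',F,F',F$ in turn, so its order per pair of evaluations is $\sqrt6$.

Earlier limitations on the order concern other settings. Brent, Winograd and Wolfe [2] showed that three is the limit for scalar methods with memory that evaluate $F$ and $F'$ at common points. Woźniakowski [16] studied stationary methods of this kind for operators, where memory does not raise the order. For scalar methods without memory, the bound $2^{n-1}$ for $n$ evaluations was conjectured by Kung and Traub [12] and proved by Colbrook [4]. Castro Marín [3] proved the corresponding conjecture for systems, with a refinement when every derivative point is also a value point. None of these results decides whether (2.2) or (2.3) is optimal among methods with memory.

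We use the resisting oracle of Nemirovsky and Yudin [14], which discloses one new direction per evaluation; see Jang and Ryu [7] for a recent application to fixed points. Here the links of the chain must be adapted to the positions of the points, because (2.2) and (2.3) gain their speed by placing those points at quadrature nodes.

Write $s=r+\nu$, with an integer $r\ge1$ and $0<\nu\le1$. Let $\|G\|_s$ be the sum of the suprema of $\|G\|,\dots,\|G^{(r)}\|$ on the closed unit ball and of the $\nu$-Hölder constant of $G^{(r)}$ there. The following conventions hold throughout.

**(I)** For $0<\varepsilon<1$, $\mathcal F_s(\varepsilon)$ is the class of differentiable $F:E\to E$ with $\|F-I\|_s\le\varepsilon$. The unique zero of $F$ in the unit ball is $x^*$, and the starting point is $0$.

**(II)** A *method* is a deterministic rule which, from all previous answers, chooses a point $p$ and asks either for the vector $F(p)$ or for the whole operator $F'(p)$. After $n$ answers it produces an approximation $x_n$. Among these answers, $N_0(n)$ are values and $N_1(n)$ are derivatives. All other operations are free.

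**(III)** A method is *balanced* if $N_0(n)/n\to1/2$ in every run. It has *order at least $\rho$ for smoothness $s$* if, for some $\varepsilon>0$ and all $F\in\mathcal F_s(\varepsilon)$,

$$x_n\to x^*\qquad\text{and}\qquad \liminf_{n\to\infty}\bigl|\log\|x_n-x^*\|\bigr|^{2/n}\ge\rho .$$

Condition (I) is a normalization. If $x_0$ is close enough to a simple zero, the operator $x\mapsto R^{-1}F'(x_0)^{-1}F(x_0+Rx)$ satisfies it on the unit ball for a suitable small $R$. Thus (III) asks, as Kantorovich-type theorems do, that the admissible starting data depend only on bounds for the operator.

### 2.1 A study of scalar test functions.

We first measure how large a real function can be at one point when a given list of evaluations does not detect it. Fix

$$1+2\sqrt2\le s\le4,\qquad \rho=\sqrt{s+2},\qquad \beta=\rho/\sqrt2 .$$

Then $1+\sqrt2\le\rho\le\sqrt6$, and so

$$1/\rho\le\sqrt2-1,\qquad 1/\beta\le2-\sqrt2,\qquad 1+\rho\le2\beta,\qquad\beta\le\sqrt3. \tag{2.4}$$

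Let $\xi_1,\dots,\xi_n$ be the coordinates of $\mathbb R^n$. For $s=4$, a *test function* is a polynomial of degree at most eight, and its norm is the sum of the absolute values of its coefficients. For $s<4$ we may also add finitely many terms $g(\xi_i)$, where $g$ is smooth and has finite Hölder norm of order $s$ on $\mathbb R$. These norms are added to that of the polynomial, and the infimum over all representations is taken.

A *configuration* consists of a target $c\in(0,1]^n$ and points $p_1,\dots,p_n\in\mathbb R^n$ with

$$\xi_i(p_l)=0\qquad(l\le i). \tag{2.5}$$

Each $p_l$ is labelled as a *value point* or a *derivative point*, and the first four are derivative points.

A test function is *invisible* if it vanishes at the value points and its gradient vanishes at the derivative points. A *multiplier* is a polynomial of degree at most four that vanishes at the derivative points. Let $D_n$ and $M_n$ be the suprema of the values at $c$ of the invisible functions and of the multipliers, respectively, of norm at most one. By (2.5), $\xi_n$ is a multiplier, and $\xi_nm$ is invisible for every multiplier $m$. Hence

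$$M_n\ge c_n,\qquad D_n\ge c_nM_n. \tag{2.6}$$

Dropping the last point and the last coordinate defines $D_{n-1}$. Finally, put $U_1=1$, and let $U_{i+1}=\sqrt2\,U_i$ if $p_i$ is a value point and $U_{i+1}=\beta U_i$ otherwise.

In the next lemma all objects depend on a suppressed index tending to infinity. Polynomials have bounded degree and converge coefficientwise, and $\mathbf 1=(1,\dots,1)\in\mathbb R^d$. The conclusions hold for large values of the index.

**Lemma 2.1.**

(i) *Let $y\to\mathbf 1$, and let $g_0,\dots,g_d$ converge to polynomials whose 1-jets (value and gradient) at $\mathbf 1$ are linearly independent. Then a combination of the $g_i$ with convergent coefficients equals $1$ at $\mathbf 1$ and has zero gradient at $y$.*

(ii) *Let $y_1,\dots,y_r\to\mathbf 1$, and let $P$ converge to a polynomial that does not vanish at $\mathbf 1$. Then there is a convergent $Q$ of degree at most $r$ such that $PQ$ equals $1$ at $\mathbf 1$ and has zero gradient at every $y_i$.*

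**Proof.** In (i), the matrix of the linear system has an invertible limit.

Part (ii) is trivial for $r=0$. For $r\ge1$ we use Kergin's interpolation operator $\mathcal K$ at $y_1,\dots,y_r$ [10, 13]. It is linear, takes its values in the polynomials of degree less than $r$, and interpolates at the nodes. It depends continuously on the nodes and is the Taylor projector when they coincide. For a linear form $\ell$, it sends $g\circ\ell$ to $(Hg)\circ\ell$, where $H$ is univariate Hermite interpolation at the $\ell(y_i)$.

The last property shows that $\mathcal K\nabla f$ is a gradient when $f=g\circ\ell$. Such functions span the polynomials, so the same holds for every polynomial $f$. Define $\mathcal Tf$, of degree at most $r$, by $\nabla\mathcal Tf=\mathcal K\nabla f$ and $\mathcal Tf(\mathbf 1)=f(\mathbf 1)$.

On polynomials of degree at most $r$, the map $Q\mapsto\mathcal T(PQ)$ tends to multiplication by $\lim P$ followed by Taylor truncation at $\mathbf 1$. This limit is invertible. The solution of $\mathcal T(PQ)=1$ has the required properties. □

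The main estimate says that a derivative evaluation cannot make both $D_n$ and $M_n$ too small.

**Lemma 2.2.** *There is $\kappa\in(0,1]$, depending only on $s$, with the following property. Let $n\ge5$, let $p_n$ be a derivative point, and let $t,\theta\in(0,1]$. Suppose that $c_i\ge t^{U_i}$ for $i\le n$. If $p_{n-2}$ is a value point and $p_{n-1}$ is a derivative point, suppose also that $c_n\ge\theta D_{n-1}$. Then*

$$D_nM_n\ge\kappa\,\theta^3\,t^{\rho U_n}. \tag{2.7}$$

**Proof.** Otherwise there is a sequence of such data along which $D_nM_n/(\theta^3t^{\rho U_n})\to0$. We pass to subsequences freely. Thus each case distinction below is the same for all terms, and each of the finitely many real quantities considered has a limit in $[-\infty,\infty]$.

*Notation.* Let $k$ be the number of consecutive derivative points at the end of the list. Put $f=n-\min(k,3)$ and $Z=\xi_f/c_f$. Replacing $t$ by $t^{U_f}$ and $U_i$ by $U_i/U_f$, we may assume that $U_f=1$. We call $p_1,\dots,p_f$ the *old* points and $y_i=p_{f+i}$ the *new* points. The variable $Z$ vanishes at all old points.

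If $k\le3$, then $U_n=\sqrt2\,\beta^{k-1}$. In this case let $p_j$ be the last old derivative point and put $X=\xi_j/c_j$. This variable vanishes at $p_1,\dots,p_j$, and $c_j\ge t^a$, where

$$a=1/\beta\quad\text{if } j=f-1,\qquad a=1/\rho<\tfrac12\quad\text{if } j<f-1 .$$

When $j=f-1$, the only old point at which $X$ can be nonzero is the value point $p_f$, and we put $\alpha=X(p_f)$. The values of $X,Z$ at $y_i$ are denoted by $X_i,Z_i$. At $c$ we have $X=Z=1$.

We say that a sequence of test functions has *weight* $w$ if its norm is $O(t^{-w})$ and its value at $c$ stays away from zero. For a polynomial with bounded coefficients in the variables $\xi_i/c_i$, the norm bound follows by assigning weight $U_i$ to the $i$-th variable and taking the heaviest monomial.

An invisible function and a multiplier whose weights add up to at most $\rho U_n$ give a contradiction. By (2.6) and $\rho\ge1+\sqrt2$, it is also enough to find one of the following:

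- **(a)** an invisible function of weight at most $\sqrt2\,U_n$;
- **(b)** a multiplier of weight at most $U_n/\sqrt2$.

For $k\le3$ these thresholds are $2\beta^{k-1}$ and $\beta^{k-1}$.

We use four building blocks.

- The polynomial $L_z(u)=(u-z)/(1+|z|)$ has a nonzero limit, which vanishes at $u=1$ only if $z\to1$.
- If $X_i\to1$ and $Z_i\not\to1$, the form $\lambda_i=(X_iZ-Z_iX)/(1+|Z_i|)$ has weight $1$. It vanishes at $y_i$ and at the old derivative points.
- The monomials
$$XZ,\qquad Z^2,\qquad X^2Z \tag{2.8}$$
are invisible at the old points, and their 1-jets at $(1,1)$ are independent.
- Given at most three real numbers, one of the four open quarters of $[0,1]$ contains none of them. Let $S$ be a smooth step of fixed shape, equal to $0$ to the left of that quarter and to $1$ to its right. Then $S'$ vanishes at the given numbers. For $s<4$, $S(Z)$ has weight $s$ and $S(X)$ has weight $sa$.

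**Case $k\ge3$.** If $s<4$, then $S(Z)$ satisfies (a), since $\sqrt2\,U_n\ge2\beta^2>4$. So let $s=4$ and $\beta=\sqrt3$.

Suppose that $k\ge4$, so that $U_n=3\sqrt3$. Let $r$ be the number of new points with $Z_i\to1$, and let $\Pi$ be the product of the $L_{Z_i}(Z)$ over the others. Lemma 2.1(ii) gives an invisible function $Z^2\Pi^2Q(Z)$ of weight $8-r$. If $r\ge1$, (a) holds because $7<3\sqrt6$. If $r=0$, the multiplier $Z\Pi$ has weight $4$, and $8+4<9\sqrt2=\rho U_n$.

Suppose that $k=3$. The thresholds are $6$ and $3$. Let $r$ be the number of new points with $(X_i,Z_i)\to(1,1)$. To each other new point assign the factor $L_{X_i}(X)$ if $X_i\not\to1$, and $\lambda_i$ otherwise. Let $\Pi$ be the product of these factors. Put $W=1$ if some $\lambda_i$ occurs, and $W=X$ if none does.

If $r=0$, then $W\Pi$ is a multiplier of weight at most $\max(3,4a)=3$. If $r\ge1$, Lemma 2.1(ii) gives an invisible function $ZW\Pi^2Q(X,Z)$. Its weight is at most $7-r$ when $W=1$, and at most $1+r+(7-2r)a$ when $W=X$. Both numbers are at most $6$.

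**Case $k=2$.** The thresholds are $2\beta$ and $\beta$, and $\rho U_n=s+2$. By (2.4),

$$1+a\le\beta,\qquad 3a\le2,\qquad \max(3,\,5a,\,2+2a,\,1+4a)\le2\beta .$$

If $s<4$, then $S(Z)$ is invisible, so a multiplier of weight $2$ also suffices.

If neither $X_1$ nor $X_2$ tends to $1$, take the multiplier $XL_{X_1}(X)L_{X_2}(X)$. Its weight $3a$ is at most $2$, and is at most $\beta$ when $s=4$.

Next let $X_i\to1$ and $X_l\not\to1$, where $\{i,l\}=\{1,2\}$. If $Z_i\not\to1$, the multiplier $\lambda_iL_{X_l}(X)$ has weight $1+a$, which gives (b). If $Z_i\to1$, multiply the monomials (2.8) by $L_{X_l}(X)^2$ and apply Lemma 2.1(i) at $y_i$. The result is invisible and has weight at most $\max(2+2a,1+4a)$, which gives (a).

It remains to treat $X_1,X_2\to1$. For a convergent polynomial $g$ with $g(0)=0$ and $g'(Z_1)=g'(Z_2)=0$, the function

$$g(Z)-g'(0)\,Z\,(1-X/X_1)^2(1-X/X_2)^2 \tag{2.9}$$

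is invisible, and its value at $c$ is $g(1)+o(1)$. Let $\Lambda=\lim L_{Z_1}L_{Z_2}$. If $\int_0^1\Lambda\ne0$, the choice $g'=L_{Z_1}L_{Z_2}$ gives weight $\max(3,1+4a)$, and (a) holds. So let $\int_0^1\Lambda=0$.

If $Z_1\to\frac12$ or $|Z_1|\to\infty$, this forces $\Lambda(u)$ to be a nonzero multiple of $u-\frac12$. Thus one of $Z_1,Z_2$ tends to $\frac12$, the other is unbounded, and $\int_0^1u\Lambda(u)\,du\neq0$. The multiplier $\lambda_1\lambda_2$ has weight $2$, which suffices for $s<4$. For $s=4$ we combine it with (2.9), where $g'(u)=uL_{Z_1}(u)L_{Z_2}(u)$, which has weight $4$.

Finally let $Z_1\to z$, with $z$ finite and $z\ne\frac12$. If $j=f-1$ and $\alpha\not\to1$, Lemma 2.1(ii) gives an invisible function $X^2L_\alpha(X)Q(X)$ of weight $5a$, and (a) holds. Otherwise put $\tau=Z_1/X_1$ and consider

$$
\begin{aligned}
&Z^2-2Z_1Z\,[1-(1-X/X_1)^2] &&\text{if } j<f-1,\\
&(Z-\tau X)^2-\tau^2X^2\,\frac{3X_1-2X}{3X_1-2\alpha} &&\text{if } j=f-1,\ \alpha\to1 .
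\end{aligned}
$$

This function is invisible at $p_1,\dots,p_{n-1}$. Its value at $c$ tends to $1-2z\ne0$, and its weight is $2$. Hence $c_n\ge\theta D_{n-1}\ge\gamma\theta t^2$ for a constant $\gamma>0$. Now $M_n\ge c_n$. Also $D_n\ge c_n^2$, and for $s<4$ the function $S(Z)$ bounds $D_n$ below by a multiple of $t^s$. For every $s$, therefore, $D_nM_n$ is at least a positive multiple of $\theta^3t^{s+2}$, a contradiction.

**Case $k=1$.** The thresholds are $2$ and $1$. Take a linear form $\lambda$ in $X,Z$, with coefficient vector of length one, that vanishes at $y_1$. If $\lambda(c)\not\to0$, it satisfies (b). Otherwise, after rescaling,

$$\lambda=Z-\tau X,\qquad \tau\to1,\qquad Z_1=\tau X_1 .$$

If $j<f-1$, then $a<\frac12$. When $X_1\not\to1$, the multiplier $XL_{X_1}(X)$ satisfies (b). When $X_1\to1$, Lemma 2.1(i) applied to (2.8) gives (a).

From now on $j=f-1=n-2$, so that $\rho U_n=(s+2)a$ and $sa>2$. We make two observations.

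First, if $X_1\not\to1$, the multiplier $XL_{X_1}(X)$ has weight $2a$. An invisible function of weight $sa$ then suffices.

Second, let $\phi$ have weight $w$ and be invisible at every point except possibly $p_{n-1}$, where $\phi(p_{n-1})=O(\alpha^2)$. Since $\lambda(c)\to0$, the function

$$\phi-\frac{\phi(p_{n-1})}{\tau^2\alpha^2}\,\lambda^2 \tag{2.10}$$

is invisible and has weight $\max(w,2)$. For $\alpha=0$ the second term is omitted.

Suppose that $\alpha$ is bounded. If $X_1\to1$, use (2.10) with $\phi=X^2(3X_1-2X)$; as $3a\le2$, this gives (a). If $X_1\not\to1$, use (2.10) with $\phi=X^2L_{X_1}(X)^2$ for $s=4$ and with $\phi=S(X)$ for $s<4$. The weight is $sa$, as required.

Suppose now that $|\alpha|\to\infty$. We need one more variable, $Y=\xi_{n-3}/c_{n-3}$, which vanishes at $p_1,\dots,p_{n-3}$. It has weight $b=1/\rho$, and

$$a+b\le1,\qquad 2b\le1,\qquad 5b=5a/\sqrt2\le sa .$$

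Let $Y_0,Y_*,Y_1$ be its values at $p_{n-2},p_{n-1},p_n$. If $Y_1\not\to1$, the multiplier $XL_{Y_1}(Y)$ satisfies (b). So let $Y_1\to1$. Put

$$G(Y)=YL_{Y_0}(Y),\qquad P(Y)=\begin{cases}Y^2&\text{if }Y_*\to1,\\ Y^2L_{Y_*}(Y)&\text{otherwise.}\end{cases}$$

Then $G$ vanishes at all old derivative points, and $(PQ)(Y_*)$ is bounded for every convergent $Q$.

*Let $X_1\not\to1$.* If $Y_0\not\to1$, then

$$\frac{X_1G(Y)-G(Y_1)X}{1+|X_1|}$$

is a multiplier of weight $\max(2b,a)\le1$, which gives (b). If $Y_0\to1$, Lemma 2.1(ii) gives $\phi=PQ$, with $\deg Q\le2$, whose derivative vanishes at $Y_0$ and $Y_1$. Its weight is at most $5b\le sa$, and (2.10) finishes this case.

*Let $X_1\to1$.* Then $y_1\to\mathbf 1$ in the variables $(X,Y,Z)$. If $Y_0\not\to1$, put $g=ZG(Y)$. If $Y_0\to1$, take $\phi=PQ$ from Lemma 2.1(ii), with $\deg Q\le1$ and $\phi'(Y_0)=0$, and put $g=\phi(Y)-\phi(Y_*)X^2/\alpha^2$. The four functions

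$$XZ,\qquad Z^2,\qquad XYZ,\qquad g$$

are invisible at the old points and have weight at most $2$.

The 1-jets at $\mathbf 1$ of the first three are independent and satisfy Euler's relation $\partial_X\psi+\partial_Z\psi=2\psi$. The limit of $g$ is nonzero at $\mathbf 1$ and homogeneous of degree one or zero in $(X,Z)$, so its jet violates this relation. The four limiting jets are therefore independent, and Lemma 2.1(i) gives (a).

Every case leads to a contradiction. □

### 2.2 A lower bound for the error.

We now assemble test functions into an operator.

**Theorem 2.3.** *Let $E$ be an infinite-dimensional real Banach space, $1+2\sqrt2\le s\le4$ and $0<\varepsilon<1$. There is $q\in(0,1)$, depending only on $s$ and $\varepsilon$, such that for every method of type* (II), *balanced or not, some $F\in\mathcal F_s(\varepsilon)$ satisfies*

$$\|x_n-x^*\|\ge q^{\,2^{N_0(n)/2}\,(1+s/2)^{N_1(n)/2}}\qquad\text{for all }n\ge0. \tag{2.11}$$

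*For $s=4$, $F$ can be taken to be a polynomial operator of degree at most eight that belongs to $\mathcal F_{s'}(\varepsilon)$ for every $s'>1$.*

**Proof.** Insert four derivative evaluations at $0$ before the method starts, and renumber the evaluations and approximations accordingly, with $x_0=\dots=x_3=0$. For a small $\eta>0$ put $c_1=\eta$ and $\sigma_n=\eta2^{-n}$. We construct

$$F(x)=x-c_1v_1-\sum_{n\ge1}\psi_n(\xi_1(x),\dots,\xi_n(x))\,v_{n+1}. \tag{2.12}$$

Here the vectors $v_n\in E$ and the functionals $\xi_n\in E^*$ are biorthogonal and have norm one, and $\psi_n$ is a test function of norm at most $\sigma_n$.

Suppose that the method has announced its $n$-th point $p_n$ and the kind of evaluation. Let $V$ be the span of $v_1,\dots,v_{n-1}$, $p_1,\dots,p_n$ and $x_{n-1}$. By the lemma of Krein, Krasnosel'skii and Milman [9, Lemma IV.2.3], every subspace of dimension greater than $\dim V$ contains a unit vector at distance one from $V$. Choose such a vector $v_n$ in $\bigcap_{i<n}\ker\xi_i$. The Hahn–Banach theorem gives $\xi_n$ of norm one that vanishes on $V$ and satisfies $\xi_n(v_n)=1$.

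Answer the evaluation using (2.12) with only the terms $\psi_1,\dots,\psi_{n-1}$. The coordinate vectors of $p_1,\dots,p_n$ satisfy (2.5). With the target $c=(c_1,\dots,c_n)$, choose $\psi_n$ as follows.

- If $n\le4$, let $\psi_n=\sigma_n\xi_n^2$.
- If $n\ge5$ and $p_n$ is a derivative point, let $\psi_n$ be invisible, of norm at most $\sigma_n$, with $\psi_n(c)\ge\sigma_nD_n/2$.
- If $p_n$ is a value point and $p_j$ is the last derivative point, let $\psi_n=\sigma_n\xi_nm$, where $m$ is a multiplier that attains $M_j$.

Put $c_{n+1}=\psi_n(c)\in(0,\sigma_n]$.

Each $\psi_n$ is invisible at $p_1,\dots,p_n$, so all the answers given are those of the full operator (2.12). The series and its derivative converge uniformly on bounded sets, and $\|F-I\|_s\le C\eta$. For $s=4$ the sum is a polynomial of degree at most eight, and this bound holds for all $\|\cdot\|_{s'}$ with one constant. Fix $\eta\le\frac12$ with $C\eta\le\varepsilon$. The zero of $F$ is $x^*=\sum c_nv_n$. Since $\xi_{n+1}(x_n)=0$,

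$$\|x_n-x^*\|\ge c_{n+1}. \tag{2.13}$$

Define

$$\delta_n=\kappa(\sigma_n/2)^4,\qquad t_5=c_4c_5,\qquad t_{n+1}=t_n\delta_n^{1/U_n}.$$

We prove by induction on $n\ge5$ that

[I$_n$] $c_i\ge t_n^{U_i}$ for $i\le n$;

[II$_n$] $c_{j+1}M_j\ge t_n^{\rho U_j}$, where $p_j$ is the last derivative point with $j<n$.

Both hold for $n=5$, since $c_1\ge\dots\ge c_5$ and $M_4\ge c_4$. Note that $t_{n+1}\le t_n$, and that $t_{n+1}^w\le\delta_nt_n^w$ whenever $w\ge U_n$.

Let $p_n$ be a derivative point. Lemma 2.2 applies with $t=t_n$ and $\theta=\sigma_n/2$, and gives

$$c_{n+1}M_n\ge\theta D_nM_n\ge\delta_nt_n^{\rho U_n}.$$

This proves [II$_{n+1}$]. By (2.6) and (2.4),

$$c_{n+1}\ge\theta\,(c_nD_nM_n)^{1/2}\ge\delta_nt_n^{(1+\rho)U_n/2}\ge\delta_nt_n^{U_{n+1}},$$

which proves [I$_{n+1}$].

Let $p_n$ be a value point. Then [II$_{n+1}$] is inherited, and $c_{n+1}=\sigma_nc_nM_j$. If $j=n-1$, then $U_{n+1}=\rho U_j$, and [II$_n$] gives $c_{n+1}\ge\sigma_nt_n^{U_{n+1}}$. If $j<n-1$, then $U_j\le U_n/\rho\le(\sqrt2-1)U_n$, and $M_j\ge c_j$ gives the same inequality. The induction is complete.

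Since $U_n\ge2^{(n-1)/2}$ and $|\log\delta_n|=O(n)$, the $t_n$ are bounded below by a number $t_*>0$ that depends only on $s$ and $\varepsilon$. Returning to the original numbering, (2.13) gives (2.11) with $q=t_*^{\beta^4}$. □

### 2.3 The optimality result.

**Theorem 2.4.** *Let $E$ be an infinite-dimensional real Banach space and $s>1$. Under conventions* (I)–(III), *the largest order of a balanced method for smoothness $s$ is the number $\rho(s)$ in* (1.2). *It is attained by Newton's method for $s\le2$, by* (2.2) *for $2<s\le1+2\sqrt2$, and by* (2.3) *for $s\ge1+2\sqrt2$.*

**Proof.** We first show that no larger order is possible. For $s\ge1+2\sqrt2$ this follows from Theorem 2.3, since $N_0(n)/n$ and $N_1(n)/n$ tend to $\frac12$. The operators constructed for $s=1+2\sqrt2$ are also close to $I$ in every weaker Hölder norm. Hence the order is at most $1+\sqrt2$ for all smaller $s$.

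For $s<1+\sqrt2$ we must improve this to $s$. Repeat the construction (2.12), with $\psi_n=\sigma_n\xi_n^2$ until the first value point appears. From then on let $p_f$ be the last value point with $f\le n$. One of the $n$ intervals $(i/n,(i+1)/n)\subset[0,1]$ contains none of the numbers $\xi_f(p_l)/c_f$ with $f<l\le n$. Let $S$ be a smooth step rising from $0$ to $1$ on this interval, and put

$$\psi_n=\sigma_n(c_f/n)^s\,S(\xi_f/c_f).$$

This function is invisible, and its Hölder norm of order $s$ is $O(\sigma_n)$. Moreover

$$|\log c_{n+1}|\le s|\log c_f|+O(n).$$

For a balanced method the $i$-th value point has index $O(i)$. Hence $|\log c_{n+1}|=O(s^{N_0(n)})$, and by (2.13) the order is at most $s$.

Attainment is routine, and we include it to cover the Hölder classes. For small $\varepsilon$ all iterates stay in the unit ball, all inverses exist, and the constants below are uniform. For $s\le2$, Newton's method turns an error $e$ into $O(e^s)$.

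Consider (2.2) for $2<s\le3$, and put $e_i=\|x_i-x^*\|$. For small $\varepsilon$ we have $e_{i+1}\le e_i/2$ and $\|y_i-x^*\|\le e_i$. Ther/efore

$$y_i-\tfrac12(x_i+x^*)=\tfrac12\bigl[x_i-x^*-F'(y_{i-1})^{-1}F(x_i)\bigr]=O(e_ie_{i-1}).$$

The midpoint rule gives $F(x_i)=F'(\frac12(x_i+x^*))(x_i-x^*)+O(e_i^s)$. Thus

$$e_{i+1}\le C(e_i^2e_{i-1}+e_i^s).$$

This yields order $\rho=\min(s,1+\sqrt2)$, because $2+1/\rho\ge\rho$. Larger values of $s$ are covered by inclusion.

Consider (2.3) for $3\le s\le4$, and put $e=\|x-x^*\|$ and $w=x+h$. Then $w-x^*=O(e^2)$. Since $T$ is a linear extrapolation of $F'$ to $w$, we have $T=F'(x^*)+O(e^2)$. The quadrature rule with nodes $0,\frac23$ and weights $\frac14,\frac34$ is exact for quadratics on $[0,1]$, so

$$F(w)=\tfrac12[T-F'(x)]h+O(e^s).$$

Hence $z=w-T^{-1}F(w)+O(e^s)=x^*+O(e^s)$, and then $x_+=x^*+O(e^{s+2})$. A cycle uses two pairs of evaluations, so the order per pair is $\sqrt{s+2}$. The case $s>4$ follows from $s=4$. □

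**Remark 2.1.** The dimension enters only in the choice of $v_n$, which is possible when $\dim E\ge3n$. Truncating (2.12), we obtain (2.11) for the first $N$ evaluations, with the same $q$, in every real normed space of dimension at least $3N+15$. In a fixed finite dimension the asymptotic order can be larger, as the scalar case shows [2].

## 3 Applications.

We give three consequences, all in infinite dimension and with orders guaranteed in the semilocal sense of (III). The first concerns the question left open in [6].

**Example 3.1.** Let $A$ in (2.1) vary from step to step, according to any deterministic rule based on the values of $F$ and $F'$ at the current and earlier iterates. Treat each pair $F(p),F'(p)$ as one evaluation, and take $\psi_n=\sigma_n\xi_n^2$ throughout (2.12). Then $F$ is quadratic and $c_{n+1}=\sigma_nc_n^2$. So no such rule guarantees an order above two, in agreement with [16].

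Now allow derivatives at other points, and choose

$$Ah=\tfrac32\bigl[F'(x+\tfrac23h)-F'(x)\bigr].$$

The operator $F'(x)+Ah$ in (2.1) is then the operator $T$ of (2.3). One further value of $F$ and one further solve with this operator complete the cycle (2.3). By Theorem 2.4, for $s\ge1+2\sqrt2$ the result has the best order of all balanced methods, whether or not they are of Super-Halley type. If only a Lipschitz condition on $F'$ is available, as in the convergence theorem of [6], no balanced method guarantees an order above two.

The second example uses the nonlinearity that motivated [6].

**Example 3.2.** In $C[0,1]$, for continuous $K$ and $b$, let

$$F(x)(t)=x(t)-b(t)-\int_0^1K(t,u)\,x(u)^3\ln x(u)^2\,du .$$

The second derivative of $x^3\ln x^2$ is $6x\ln x^2+10x$. It is not Lipschitz near zero, but it is locally Hölder with every exponent less than one. Thus $F$ has smoothness $s$ for every $s<3$, and (2.2) converges locally to each simple zero with order at least $1+\sqrt2$.

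By Theorem 2.4, this is the best guarantee for balanced methods on these classes. It would still be the best if $F''$ were Lipschitz. For such methods, therefore, the failure of that Lipschitz condition costs nothing in the optimal order.

Finally, Theorem 2.3 applies to any distribution of the evaluations.

**Example 3.3.** Suppose that each cycle of a method uses $k$ values and $l$ derivatives, in any sequence and with any memory. By (2.11) with $s=4$, its order per cycle is at most

$$2^{k/2}\,3^{l/2}, \tag{3.1}$$

even on polynomial operators of degree at most eight. Table 3.1 compares this bound with orders attained for $s\ge4$.

Table 3.1: Orders per cycle.

| $(k,l)$ | (2,1) | (3,1) | (1,2) | (2,2) | (3,2) | (2,3) | (3,3) |
|---|---|---|---|---|---|---|---|
| Kung–Traub number $2^{k+l-1}$ | 4 | 8 | 4 | 8 | 16 | 16 | 32 |
| Bound (3.1), rounded | 3.46 | 4.90 | 4.24 | 6 | 8.49 | 10.39 | 14.70 |
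| Attained without memory | 3 | 4 | 4 | 6 | 8 | 10 | 14 |

The last row comes from standard compositions. Its first two entries are Newton's method with a frozen derivative. In the notation of (2.3), the next three are $z$, $x_+$ and $x_+-T^{-1}F(x_+)$. For the last two, put $J=F'(\frac12(z+x_+))$. The midpoint rule shows that $u=z-J^{-1}F(z)$ has error $O(e^4e^6+e^{12})=O(e^{10})$. Since $J=F'(x^*)+O(e^4)$, the point $u-J^{-1}F(u)$ has error $O(e^{14})$.

In every column, therefore, the last entry is the largest integer order possible, even with memory.

**Remark 3.1.** The bound (3.1) is attained on average when $k=l$. We have not determined the exact optimal order with memory for other proportions, and our lower bounds do not cover randomized methods.
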